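# A Universal Adjustment for Snooping over Bandwidths, Kernels and Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armstrong and Kolesár showed how to protect a kernel-based confidence interval against a search over bandwidths, using an asymptotic critical value that depends on the kernel. We show that one critical value serves for every linear method that trades off bias and variance efficiently. It depends only on the ratio of the largest to the smallest standard error examined, is valid in finite samples under normal errors, and cannot be lowered. We then let the researcher report any data-dependent average of the estimators, which includes a search over the shape of the kernel. A new Gaussian comparison inequality identifies the least favorable case, and we find its distribution in closed form. When the standard errors span a factor of ten, the two 95% critical values are about 3.07 and 3.37. Finally, in symmetric convex problems with a polynomial trade-off, we show that the shortest fixed-length intervals that allow a search over smoothness bounds are asymptotically half as long as the adjusted ones.

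## 1 Introduction

Most nonparametric and high-dimensional estimators come with a tuning parameter, such as a bandwidth, a ridge penalty, a trimming threshold or a tolerance for covariate imbalance. Researchers look at several values before deciding what to report, and the conventional interval then covers less often than advertised.

Armstrong and Kolesár (2018a, henceforth AK) gave a remedy for kernel estimators. As the bandwidth $h$ shrinks, the $t$-statistic behaves like a stationary Gaussian process in $\log h$. The correct critical value therefore depends only on the kernel and the range of bandwidths, and a reader can apply it without access to the data. The derivation rests on rescaling a fixed kernel near a point where the regressor has a density. It does not cover discrete running variables, regularized estimators with no kernel form, or a researcher who also varies the kernel.

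This paper shows that such an adjustment follows from efficiency alone. Suppose that each estimator $\hat\theta(h)$ is linear in normally distributed data, and has the smallest variance among linear estimators that meet a convex bias constraint of tightness $h$. Write $\theta(h)$ for its mean and $\sigma(h)$ for its standard error, and put

$$R=\left(\frac{\text{largest standard error}}{\text{smallest standard error}}\right)^2 .$$

Let $\mathbb B$ be a Brownian motion, and let $c_{1-\alpha}(R)$ be the $1-\alpha$ quantile of $\sup_{1\le t\le R}|\mathbb B(t)|/\sqrt t$. Our first result is that

$$P\big(\theta(h)\in[\hat\theta(h)\pm c_{1-\alpha}(R)\sigma(h)]\text{ for all }h\big)\ge1-\alpha \tag{1}$$

for every sample size, design and bias constraint. The function $c_{1-\alpha}$ is the one that AK tabulate for the uniform kernel. That column of their table thus applies to ridge regression, smoothing splines, balancing weights and minimax linear estimators, once the bandwidth ratio is replaced by $R$.

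Our second result concerns a much larger search. The researcher may report any weighted average of the $\hat\theta(h)$, choose the weights after seeing the data, and compute the standard error as if the weights were fixed. This covers model averaging and data-driven shrinkage. It also covers a search over decreasing kernels, since these are mixtures of uniform kernels. We show that the largest one-sided $t$-statistic obtainable in this way is stochastically bounded by a chi variable with a random number $D_R$ of degrees of freedom, where

$$P(D_R=k+1)=\frac1{\pi\,k!}\int_0^{\pi/2}\frac{u^k}{\cosh u}\,d\vartheta,\qquad u=\operatorname{arsinh}\big(\sqrt{R-1}\,\sin\vartheta\big), \tag{2}$$

for $k\ge0$, and $P(D_R=0)=\pi^{-1}\arcsin R^{-1/2}$. This bound is sharp. Although the search is infinite-dimensional, its cost is modest. At $R=4$, the 95% critical value rises from about 2.69 to about 2.77.

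Our third result asks how much any other method could gain. For a linear functional on a symmetric convex class with a polynomial bias-variance trade-off, $c_{1-\alpha}(R)$ exceeds the exact critical value by an amount that vanishes as $R\to\infty$. In the same limit, nonlinear fixed-length intervals that are valid simultaneously over smoothness bounds can be shorter than the adjusted intervals by a factor of two, and by no more.

Section 1.1 reviews earlier work, and Section 2 explains the argument in a simple case. Section 3 states the main result and describes its use. Section 4 gives applications, including the optimality result. Section 5 concludes. Proofs are in the appendices.

### 1.1 Related literature

Protection against arbitrary selection through simultaneous coverage is the approach of AK and of Berk et al. (2013). With the data in hand, a simultaneous critical value can be simulated (Chernozhukov, Chetverikov and Kato, 2014). Our interest is in what can be guaranteed from the standard errors alone. The distribution behind $c_{1-\alpha}(R)$ is familiar from Miller and Siegmund (1982) and Andrews (1993).

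The covariance inequality that we use relaxes the equality of Hausman (1978). Processes that satisfy it are called ordered in the literature on smoothers, where their maxima are bounded up to constants (Kneip, 1994; Cao and Golubev, 2006). Once one sees that efficient families are ordered, (1) follows quickly from a comparison theorem of Royen (2015).

The result for averages needs two further ingredients, Theorems A.1 and A.2, which to our knowledge are new. The first compares the chi-bar-square distributions of Kudô (1963). Its proof combines Royen's observation on principal minors with the derivative formula of Schläfli and Plackett (1954). The cancellation in that proof is a conic relative of the variational formulas of Cheeger, Müller and Schrader (1984). The second uses the Poisson structure of the Brownian concave majorant (Groeneboom, 1983; Pitman and Uribe Bravo, 2012). Its discrete counterparts, for a random walk observed from its first step, are known (Robertson, Wright and Dykstra, 1988; Kabluchko, Vysotsky and Zaporozhets, 2017).

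Section 4.3 uses the framework of Donoho (1994) and Armstrong and Kolesár (2018b), who treat a single smoothness bound. Intersecting intervals across bounds is an idea of Lepski (1990) and Goldenshluger and Nemirovski (1997). Armstrong (2015) showed that an iterated logarithm is unavoidable in a related testing problem.

## 2 Derivation of the adjustment in a simple case

Let $Y_1,\dots,Y_n$ be independent normal with unit variance, ordered by the distance of the regressor from the point of interest. Let $\hat\theta(j)$ be the mean of the first $j$. For $j\le j'$,

$$\operatorname{cov}(\hat\theta(j),\hat\theta(j'))=1/j'=\operatorname{var}(\hat\theta(j')).$$

The centered estimators therefore form a Brownian motion when indexed by their variances, and (1) follows.

The equality holds because the weights $w'$ of $\hat\theta(j')$ minimize $\|w\|^2$ over an affine set that contains the weights $w$ of $\hat\theta(j)$. If the set is only convex, we can still move from $w'$ toward $w$. The first-order condition then reads $\langle w-w',w'\rangle\ge0$, so the covariance is at least the smaller variance. Efficient estimators are thus at least as correlated as nested means with the same standard errors.

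It remains to show that higher correlation makes snooping less effective. Slepian's (1962) inequality gives this for one-sided selection, but it does not apply to absolute values. Nor does it apply to averages, because raising the correlation between two estimators lowers the correlation between their average and a third. In both cases we use a special property of Brownian motion: its partial correlations are nonnegative.

## 3 General setup and main result

We observe $Y\in\mathbb R^n$, normal with arbitrary mean and known positive definite covariance $\Sigma$. Regressors are treated as fixed. For $h$ in an arbitrary index set, let $\hat\theta(h)=w(h)^\top Y$, with mean $\theta(h)$ and standard deviation $\sigma(h)>0$. Put $Z(h)=(\hat\theta(h)-\theta(h))/\sigma(h)$.

An *average* is an estimator $\hat\theta(\mu)=\sum_h\mu(h)\hat\theta(h)$, where $\mu$ is a finitely supported probability distribution. Its mean $\theta(\mu)$, standard deviation $\sigma(\mu)$ and $t$-statistic $Z(\mu)$ are defined with $\mu$ held fixed.

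**Assumption 3.1.** There is a function $v$ with values in $[1,R]$ such that $\operatorname{corr}(\hat\theta(h),\hat\theta(h'))\ge\sqrt{v(h)/v(h')}$ whenever $v(h)\le v(h')$.

Call the family *efficient* if $w(h)$ minimizes $w^\top\Sigma w$ over a convex set $\mathcal W_h$, and these sets are nested.

**Lemma 3.1.** *An efficient family with standard errors in $[\underline\sigma,\overline\sigma]$ satisfies Assumption 3.1 with $v(h)=\sigma(h)^2/\underline\sigma^2$ and $R=\overline\sigma^2/\underline\sigma^2$.*

*Proof.* If $\mathcal W_h\subseteq\mathcal W_{h'}$, then $\sigma(h')\le\sigma(h)$. The first-order condition at $w(h')$ gives $(w(h)-w(h'))^\top\Sigma w(h')\ge0$, so the correlation is at least $\sigma(h')/\sigma(h)$. ∎

Worst-case bias over any parameter set is convex in $w$, so the estimators on any bias-variance frontier form an efficient family. So do the minimizers of variance plus a varying multiple of a convex penalty. For example, the weights of the ridge prediction at $x_0$ minimize $\|w\|^2+h^{-1}\|X^\top w-x_0\|^2$. Other examples are the estimators of Donoho (1994), Zubizarreta (2015) and Imbens and Wager (2019). In each case, the variance being minimized must be proportional to the true one.

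**Theorem 3.1.** *Suppose that Assumption 3.1 holds.*

*(i) For every continuous $g>0$,*

$$P\big(|Z(h)|\le g(v(h))\text{ for all }h\big)\ge P\big(|\mathbb B(t)|\le g(t)\sqrt t\text{ for all }t\in[1,R]\big).$$

*In particular, (1) holds.*

*(ii) For every $x>0$, with $D_R$ as in (2),*

$$P\Big(\sup_\mu Z(\mu)>x\Big)\le G_R(x):=\sum_{k\ge1}P(D_R=k)\,P(\chi^2_k>x^2).$$

*(iii) For each $R$, there is a sequence of efficient families with variance ratio at most $R$ along which (1) and (ii) become equalities in the limit.*

Let $d_{1-\alpha}(R)$ solve $2G_R(d)=\alpha$. By symmetry and a union bound, the intervals $\hat\theta(\mu)\pm d_{1-\alpha}(R)\sigma(\mu)$ cover $\theta(\mu)$ simultaneously with probability at least $1-\alpha$. This union bound is the only step that part (iii) does not show to be sharp.

Both critical values equal the usual normal quantile at $R=1$. As $R\to\infty$,

$$c_{1-\alpha}(R)=\sqrt{2\log\log R}+o(1),\qquad d_{1-\alpha}(R)\sim\sqrt{\tfrac12\log R}.$$

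The first relation follows from Darling and Erdős (1956). The second holds because (2) represents $D_R-1$ as a mixture of Poisson variables with mean $u=\frac12\log R+O_P(1)$.

**Corollary 3.1.** *(i) If $|\theta(h)-\theta_0|\le\bar b(h)$, the bands above cover $\theta_0$ simultaneously with probability at least $1-\alpha$ once they are widened by $\bar b(h)$ and $\sum_h\mu(h)\bar b(h)$, respectively.*

*(ii) Let $J$ independent families satisfy Assumption 3.1 with ratios $R_1,\dots,R_J$. Form an estimator by adding one average from each, with fixed signs. The positive part of the largest $t$-statistic is stochastically at most a chi variable with $D_{R_1}+\dots+D_{R_J}$ degrees of freedom, where the summands are independent.*

*Proof.* Part (i) is the triangle inequality. For (ii), let $T_j$ be the positive part of the supremum in family $j$. By the Cauchy–Schwarz inequality, every $t$-statistic is at most $(\sum_jT_j^2)^{1/2}$. Now apply Theorem 3.1(ii) to each $T_j$. ∎

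Since the boundary in Theorem 3.1(i) is arbitrary, the range of the search need not be fixed in advance. The boundary $g(t)^2=(1+1/t)\log((1+t)/\alpha^2)$ of Robbins (1970) works for all $R$ at once.

The restriction to one nested family of constraints cannot be dropped. Let $\hat\theta_i=Y_0+Y_i$ for $i\le m$, with $\Sigma=I$. Let $\mathcal W_i$ consist of the averages of $\hat\theta_1,\dots,\hat\theta_i$, and $\mathcal W_i'$ of the averages of $\hat\theta_i,\dots,\hat\theta_m$. All variances lie in $[1,2]$. Yet $\mathcal W_i\cap\mathcal W_i'$ contains only $\hat\theta_i$, so a search over both constraints yields a $t$-statistic that diverges with $m$.

Normality and known variances can be relaxed in the usual way.

**Theorem 3.2.** *Consider a sequence of problems in which the weights satisfy Assumption 3.1 for $\Sigma=\operatorname{diag}(\sigma_i^2)$, with $R_n$ bounded. Suppose that the errors $u_i=Y_i-EY_i$ are independent, with $\max_i|Eu_i^2/\sigma_i^2-1|\to0$ and $Eu_i^4/\sigma_i^4$ uniformly bounded, and that*

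$$\sup_h\max_i|w_i(h)|\sigma_i/\sigma(h)\to0 .$$

*Suppose that the ratio of estimated to true standard error tends to one in probability, uniformly over the estimators considered, and that $\hat R\ge1$ satisfies $\hat R-R_n\to0$ in probability. Then the bands based on $c_{1-\alpha}(\hat R)$ and $d_{1-\alpha}(\hat R)$ have asymptotic simultaneous coverage at least $1-\alpha$.*

### 3.1 Practical implementation

For an efficient family, the procedure has three steps.

1. Divide the largest standard error in the range searched by the smallest, and square the result to get $R$.
2. Use $c_{1-\alpha}(R)$ if one of the estimators is reported, and $d_{1-\alpha}(R)$ if averages were also considered.
3. Add a bias bound if the target differs from the mean of the estimator.

| Ratio of standard errors | 1 | 1.41 | 2 | 3.16 | 10 |
|---|---|---|---|---|---|
| $R$ | 1 | 2 | 4 | 10 | 100 |
| Selection, $c_{0.95}(R)$ | 1.96 | 2.53 | 2.69 | 2.84 | 3.07 |
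| Averaging, $d_{0.95}(R)$ | 1.96 | 2.55 | 2.77 | 2.98 | 3.37 |

*Table 1. Approximate critical values. For $R>1$, the selection row uses the tail approximation of Miller and Siegmund (1982); AK's tabulated values are lower by 0.03 to 0.05. The averaging row is a numerical evaluation of (2). No proof relies on these numbers.*

## 4 Applications

### 4.1 Regression discontinuity

Local polynomial estimators are not defined by a bias constraint, but the two versions in common use satisfy the same covariance inequality. Let $x_i\ge0$ be the distances from the cutoff on one side, where the errors are independent with a common variance. Let $U_h$ and $V_h$ be the weight vectors of the order-$q$ local polynomial intercept with kernels $I(x<h)$ and $(1-x/h)_+$. Let $h$ range over $[\underline h,\overline h]$, and suppose that at least $q+1$ distinct $x_i$ lie below $\underline h$.

**Theorem 4.1.** *For every design, every order $q$, and all $h\le h'$,*

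$$U_h^\top U_{h'}=V_h^\top U_{h'}=\|U_{h'}\|^2,\qquad V_h^\top V_{h'}\ge\|V_{h'}\|^2 .$$

*Moreover, $V_{h'}$ is an average of $V_h$ and the $U_t$ with $h\le t\le h'$.*

These inequalities add across the two sides of the cutoff. Hence (1) holds for the sharp regression discontinuity estimator with either kernel, with $R$ the variance ratio. The running variable may be discrete. The first equality also explains why AK's uniform-kernel critical values for local constant and local linear regression essentially agree.

The family consisting of $V_{\underline h}$ and all the $U_h$ satisfies Assumption 3.1, and its averages include every $V_h$. Corollary 3.1(ii) therefore covers a researcher who picks the kernel and the bandwidth separately on each side.

### 4.2 Searching over kernels and trimming rules

Let the $Y_i$ be independent with arbitrary variances, and let $x_i\ge0$. Consider

$$\hat\theta(k)=\frac{\sum_ik(x_i)Y_i}{\sum_ik(x_i)} .$$

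For $k(x)=I(x\le h)$, let $N(h)$ be the number of observations used. The numerators have independent increments in $h$. Assumption 3.1 thus holds on $[\underline h,\overline h]$, with $v(h)$ proportional to $\sigma(h)^2N(h)^2$ and

$$R=\frac{\sigma(\overline h)^2N(\overline h)^2}{\sigma(\underline h)^2N(\underline h)^2}.$$

Any nonincreasing $k\ge0$ that is constant on $[0,\underline h]$ and zero beyond $\overline h$ gives an average of these estimators. So $d_{1-\alpha}(R)$ protects against a search over all such kernels. If only the nearest observation lies in $[0,\underline h]$, constancy on that interval is no restriction.

For treatment effects under unconfoundedness, take $Y_i$ to be the doubly robust score and $x_i=|e(X_i)-1/2|$, where $e$ is the propensity score. The ratio above is then the one that AK use for hard trimming. With known nuisance functions and under the conditions of Theorem 3.2, the same ratio yields a band, conditional on the covariates, for the weighted effects of all such monotone weighting schemes at once.

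### 4.3 Sensitivity analysis and optimality

Let $Y\sim N(Kf,I)$, where $f$ lies in a vector space and $K$ is linear. The target is a linear functional $Lf$. A seminorm $p(f)$ measures roughness or misspecification. Define

$$\operatorname{bias}(w)=\sup_{p(f)\le1}|w^\top Kf-Lf|,\qquad b(s)=\min_{\|w\|\le s}\operatorname{bias}(w).$$

Let $w_s$ attain the minimum, and let $\hat\theta(s)=w_s^\top Y$.

**Assumption 4.1.** For some $\lambda>1$ and all $s\in[\underline\sigma,\overline\sigma]$, we have $0<b(s)<\infty$ and $b(\lambda s)\le b(s)/2$.

The assumption says that a bounded increase in the standard error halves the bias. It holds when $b$ is within constant factors of a negative power.

Write $R=\overline\sigma^2/\underline\sigma^2$ and $c=c_{1-\alpha}(R)$. A sensitivity analysis reports a closed interval $I_M$ for each bound $M\le\overline M$ on $p(f)$. Here $\overline M=\overline\sigma/b(\overline\sigma)$ is the bound at which the worst-case bias of the least biased estimator equals its standard error. Since the reader may choose among the valid bounds after seeing the report, we define its *coverage* as

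$$\inf_{p(f)\le\overline M}P_f\big(Lf\in I_M\text{ for all }M\in[p(f),\overline M]\big).$$

By Corollary 3.1(i), adjusted linear intervals achieve coverage $1-\alpha$ with length $2\rho_M$, where

$$\rho_M=\min_{\underline\sigma\le s\le\overline\sigma}\{Mb(s)+cs\}.$$

**Theorem 4.2.** *Consider any sequence of problems that satisfy Assumption 4.1 with $\lambda$ fixed and $R\to\infty$.*

*(i) $\sup_{\underline\sigma\le s\le\overline\sigma}|Z(s)|-c\to0$ in probability.*

*(ii) If $\kappa<1$, every report whose intervals have length at most $\kappa\rho_M$ has coverage tending to zero.*

*(iii) If $\kappa>1$, some report whose intervals have length at most $\kappa\rho_M$ has coverage tending to one.*

The same critical value therefore governs each such problem individually, for linear and nonlinear procedures alike. The factor of two has a simple source. The interval $I_M$ needs to contain a short interval that is valid if $p(f)$ is comparable to $M$, and another that is valid if $p(f)$ is much smaller. These are at most about $\rho_M$ apart, and the data reveal in which direction.

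## 5 Conclusion

A snooping adjustment that a reader can apply from reported standard errors exists for every efficient family of linear estimators. Brownian motion is least favorable both for selecting an estimator and for averaging estimators, and the law for averages is explicit.

Two limits remain. The two-sided critical value for averages uses a union bound, and we have not found the exact two-sided worst case. Also, outside Section 4.2, the weights must be computed under the correct variance structure, at least asymptotically.

## Appendix A Proof of main result

### A.1 Comparison inequalities

In this subsection, $C^0$ and $C^1$ are nonsingular correlation matrices such that

$$C^1_{ij}\ge C^0_{ij}>0\ \text{ for all }i,j,\qquad [(C^0)^{-1}]_{ij}\le0\ \text{ for }i\ne j. \tag{3}$$

**Lemma A.1** (Royen, 2015, Theorem 4). *Under (3), for all $x_i>0$, the probability $P(|Z_i|\le x_i\text{ for all }i)$ is at least as large under $N(0,C^1)$ as under $N(0,C^0)$.*

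For $Z\sim N(0,C)$, let $T(C)$ be the positive part of the maximum of $\mu^\top Z/\sqrt{\mu^\top C\mu}$ over $\mu\ge0$, $\mu\neq0$.

**Theorem A.1.** *Under (3), $P(T(C^1)>x)\le P(T(C^0)>x)$ for all $x>0$.*

*Proof.* Let $C=(1-t)C^0+tC^1$, and use a dot for $d/dt$. Let $O(\Gamma)$ be the probability of the positive orthant under $N(0,\Gamma)$, with $O=1$ in dimension zero. For a set $S$ of indices, put

$$\beta_S=O(C_S^{-1}),\qquad\gamma_S=O(C_{S^c\mid S}),$$

where $C_S$ is the covariance of $Z_S$ and $C_{S^c\mid S}$ is the covariance of $Z_{S^c}$ given $Z_S$.

*Step 1: the distribution of $T$.* We have $T^2=\max_{\mu\ge0}(2\mu^\top Z-\mu^\top C\mu)$. The maximizer has support $S$ exactly when $C_S^{-1}Z_S>0$ and $Z_{S^c}-E[Z_{S^c}\mid Z_S]\le0$. In that case $T^2=Z_S^\top C_S^{-1}Z_S$. The second event is independent of $Z_S$, and the first depends only on the direction of $C_S^{-1/2}Z_S$. With $q_k=P(\chi_k^2>x^2)$ and $q_0=0$, this gives Kudô's formula

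$$P(T>x)=\sum_Sq_{|S|}\beta_S\gamma_S. \tag{4}$$

*Step 2: its derivative.* Plackett's identity states that, along a smooth path of positive definite matrices $\Gamma$ with correlations $r_{ij}$,

$$\frac d{dt}O(\Gamma)=\frac1{2\pi}\sum_{i<j}O(\Gamma_{\cdot\mid ij})\,\frac d{dt}\arcsin r_{ij},$$

where $\Gamma_{\cdot\mid ij}$ is the covariance of the other coordinates given $i$ and $j$. Let $\phi_{ij\mid S}$ be $(2\pi)^{-1}$ times the arcsine of the partial correlation of $Z_i$ and $Z_j$ given $Z_S$. Then

$$\dot\gamma_S=\sum_{\{i,j\}\subseteq S^c}\gamma_{S\cup\{i,j\}}\,\dot\phi_{ij\mid S}.$$

Under $N(0,C_S^{-1})$, the correlation of coordinates $i$ and $j$ is minus the partial correlation of $Z_i$ and $Z_j$ given $Z_{S\setminus\{i,j\}}$. The conditional covariance of the other coordinates is $C_{S\setminus\{i,j\}}^{-1}$. Hence

$$\dot\beta_S=-\sum_{\{i,j\}\subseteq S}\beta_{S\setminus\{i,j\}}\,\dot\phi_{ij\mid S\setminus\{i,j\}}.$$

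Matching terms in the last two displays gives, for every $k\ge0$,

$$\sum_{|S|=k}\beta_S\dot\gamma_S=-\sum_{|S|=k+2}\dot\beta_S\gamma_S .$$

Since $\dot\beta_S=0$ for $|S|\le1$, differentiating (4) yields

$$\frac d{dt}P(T>x)=\sum_{|S|\ge2}\big(q_{|S|}-q_{|S|-2}\big)\gamma_S\dot\beta_S. \tag{5}$$

*Step 3: the sign.* The $q_k$ increase in $k$, so it suffices to show that $\dot\beta_S\le0$. Write

$$\beta_S=(2\pi)^{-|S|/2}(\det C_S)^{1/2}\int_{\mu\ge0}e^{-\mu^\top C_S\mu/2}\,d\mu .$$

The integral is nonincreasing in $t$, because the entries of $C$ are nondecreasing.

The function $\log\det C_S$ is concave in $t$, with derivative $\operatorname{tr}[(C_S^0)^{-1}(C_S^1-C_S^0)]$ at zero. The matrix $(C_S^0)^{-1}$ is a Schur complement of $(C^0)^{-1}$. Its off-diagonal entries are nonpositive, since each elimination step $a_{ij}\mapsto a_{ij}-a_{ik}a_{kj}/a_{kk}$ preserves that property. The matrix $C_S^1-C_S^0$ is entrywise nonnegative with zero diagonal. The trace is therefore nonpositive, and by concavity $\det C_S$ is nonincreasing on $[0,1]$. Thus (5) is nonpositive. ∎

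### A.2 The law for Brownian motion

Let $T_R$ be the positive part of the supremum of $\int\mathbb B\,d\mu/\operatorname{sd}(\int\mathbb B\,d\mu)$ over finite nonzero measures $\mu\ge0$ on $[1,R]$.

**Theorem A.2.** *$P(T_R>x)=G_R(x)$ for all $x>0$.*

*Proof.* Let $F$ be the least concave majorant of the origin together with the graph of $\mathbb B$ on $[1,R]$. With $k(t)=\mu([t,R])$, the variance of $\int\mathbb B\,d\mu$ is $\int_0^Rk^2$, and

$$\int\mathbb B\,d\mu\le\int F\,d\mu=\int_0^RF'k\le\|F'_+\|_2\,\|k\|_2 ,$$

where $F_+'$ is the positive part of $F'$. Equality holds for $k=F_+'$, whose measure is carried by the points of $[1,R]$ where $F=\mathbb B$. Hence $T_R^2=\int_0^R(F_+')^2$.

Now let $R-1$ be an independent exponential variable with rate $\nu$, and put $W(t)=\mathbb B(1+t)-\mathbb B(1)$. By Pitman and Uribe Bravo (2012), the lengths and increments of the faces of the concave majorant of $W$ on $[0,R-1]$ form a Poisson process with intensity $e^{-\nu\ell}\ell^{-1}d\ell\,P(W(\ell)\in dy)$. In terms of lengths $\ell_i$ and slopes $a_i$, the intensity is

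$$(2\pi\ell)^{-1/2}e^{-(\nu+a^2/2)\ell}\,d\ell\,da. \tag{6}$$

The maximum of $W(t)-at$ and its location are

$$m(a)=\sum_i\ell_i(a_i-a)_+,\qquad\tau(a)=\sum_{a_i>a}\ell_i .$$

The maximum is exponential with rate $\eta=a+\sqrt{a^2+2\nu}$. By the strong Markov property, the joint density of $(m(a),\tau(a))$ at $(y,\ell)$ is $\eta e^{-\nu\ell}$ times the density of the first passage time to $y$. This equals

$$\eta\,e^{-\nu\ell}\,\frac{y}{\sqrt{2\pi\ell^3}}\,e^{-(y+a\ell)^2/(2\ell)}. \tag{7}$$

The initial slope $A$ of $F$ solves $\mathbb B(1)=A-m(A)$. The majorant $F$ has slope $A$ until time $1+\tau(A)$, and then follows the faces of smaller slope. So $T_R>0$ exactly when $A>0$, and in that case

$$T_R^2=A^2(1+\tau(A))+\sum_{0<a_i<A}\ell_ia_i^2 .$$

Fix $\xi>0$ and put $z=(1+\xi)^{-1/2}$. Condition on the faces, and change variables from $\mathbb B(1)$ to $A$. The Jacobian is $1+\tau(a)$. Faces with slopes above and below a fixed $a$ are independent, so

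$$E[e^{-\xi T_R^2/2};T_R>0]=\int_0^\infty H_1(a)H_2(a)\,da,$$

where, with $\varphi$ the standard normal density,

$$H_1(a)=E\Big[\varphi(a-m(a))(1+\tau(a))e^{-\xi a^2(1+\tau(a))/2}\Big],\qquad H_2(a)=E\exp\Big(-\frac\xi2\sum_{0<a_i<a}\ell_ia_i^2\Big).$$

To compute $H_1$, use (7) and the identity

$$(a-y)^2+(y+a\ell)^2/\ell=(1+\ell)(a^2+y^2/\ell).$$

The integral over $y$ contributes $\ell/(1+\ell)$. The integral over $\ell$ then gives

$$H_1(a)=\frac{\eta\,\varphi(a/z)}{\sqrt{2\nu+a^2/z^2}}.$$

To compute $H_2$, define $u$ by $a=z\sqrt{2\nu}\sinh u$. The exponential formula for the Poisson process (6) gives

$$H_2(a)=\exp\int_0^a\Big(\frac1{\sqrt{2\nu+y^2/z^2}}-\frac1{\sqrt{2\nu+y^2}}\Big)dy=\frac{\sqrt{2\nu}}{\eta}\,e^{zu}.$$

For nonrandom $r$, let $\psi(r)=E[e^{-\xi T_{1+r}^2/2};T_{1+r}>0]$. Multiplying $H_1$ by $H_2$, changing variables to $u$ and dividing by $\nu$, we obtain

$$\int_0^\infty e^{-\nu r}\psi(r)\,dr=\frac z{\sqrt{\pi\nu}}\int_0^\infty e^{zu-\nu\sinh^2u}\,du .$$

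Since $(\pi\nu)^{-1/2}e^{-\nu y}=\pi^{-1}\int_y^\infty e^{-\nu r}(r-y)^{-1/2}dr$, uniqueness of Laplace transforms gives, for almost every $r$,

$$\psi(r)=\frac z\pi\int_0^{\operatorname{arsinh}\sqrt r}\frac{e^{zu}\,du}{\sqrt{r-\sinh^2u}}=\frac z\pi\int_0^{\pi/2}\frac{e^{zu}}{\cosh u}\,d\vartheta, \tag{8}$$

where $\sinh u=\sqrt r\sin\vartheta$ in the last integral.

By the arcsine law, $P(T_R=0)=\pi^{-1}\arcsin R^{-1/2}$, which is continuous in $R$. The right side of (8) is also continuous, and $Ee^{-\xi T_R^2/2}$ is monotone in $R$. So (8) holds for every $r>0$, and the case $r=0$ is immediate. Expanding $e^{zu}$ turns (8) into $\sum_{k\ge1}P(D_{1+r}=k)z^k$. Since $z^k=Ee^{-\xi\chi_k^2/2}$, the result follows. ∎

### A.3 Proof of Theorem 3.1

Take finitely many indices, with correlation matrix $C^1$. Indices with equal $v$ have identical $t$-statistics, so we may assume $v_1<\dots<v_m$. Let $C^0$ be the correlation matrix of the variables $\mathbb B(v_i)/\sqrt{v_i}$. These form a Markov chain with successive correlations $r_i\in(0,1)$. Hence $(C^0)^{-1}$ is tridiagonal, with off-diagonal entries $-r_i/(1-r_i^2)$. Assumption 3.1 says that $C^1\ge C^0$ entrywise.

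Thus (3) holds for the pair $C^0$ and $(1-\epsilon)C^1+\epsilon C^0$. Apply Lemma A.1 and Theorem A.1, and let $\epsilon\downarrow0$. Both inequalities survive by the portmanteau theorem, because the box is closed and $T$ is continuous in $(Z,C)$ when the entries of $C$ are positive. Enlarging $\{v_i\}$ to $[1,R]$ and applying Theorem A.2 proves (i) and (ii) for finite families. The general case follows by taking finite sets that increase to a countable dense subset of the pairs $(w(h),v(h))$.

For (iii), use the nested means of Section 2 with $m\le j\le mR$. Their $t$-statistics are distributed as $\mathbb B(t)/\sqrt t$ on the grid $t=j/m$. By continuity of paths, both suprema converge to their versions on $[1,R]$ as $m\to\infty$. ∎

### A.4 Proof of Theorem 3.2

We argue along subsequences, with $R_n\to R$. Let $a(h)$ be the unit vector with entries $w_i(h)\sigma_i/\sigma(h)$, and put $\Delta=|\log v(h)-\log v(h')|$. Assumption 3.1 gives $\|a(h)-a(h')\|^2\le2(1-e^{-\Delta/2})\le\Delta$. Hence $E|Z(h)-Z(h')|^4=O(\Delta^2)$.

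Split the range of $\log v$ into $N$ equal cells, and choose a representative in each nonempty cell. Let $\omega$ be the largest absolute difference between a $t$-statistic and that of its representative. Chaining within each cell (van der Vaart and Wellner, 1996, Corollary 2.2.5) gives $E\omega^4=N\cdot O(N^{-2})$, uniformly in $n$.

Each $Z(\mu)$ equals $\sum_jp_jZ(h_j)/\|\sum_jp_ja(h_j)\|$ for some probabilities $p_j$. The denominator is at least $R_n^{-1/4}$. Passing to representatives changes the numerator by at most $\omega$ and the denominator by $O(N^{-1/2})$.

For fixed $N$ and along a further subsequence, Lyapunov's theorem shows that the representatives converge to a normal vector that satisfies Assumption 3.1. The finite-family bounds of Appendix A.3 apply to this vector. Letting $N\to\infty$, the limiting tail probabilities of $\sup_h|Z(h)|$ and $\sup_\mu\pm Z(\mu)$ are bounded by their Brownian counterparts. These have no atoms on $(0,\infty)$, and their quantiles are lower semicontinuous in $R$. The estimated standard errors and $\hat R$ may therefore be substituted. ∎

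## Appendix B Proofs for applications

### B.1 Proof of Theorem 4.1

Say that $w$ *reproduces polynomials* if $\sum_iw_ig(x_i)=g(0)$ for all $g$ of degree at most $q$. The local polynomial weights are the unique such vector that equals the kernel times a polynomial of degree at most $q$.

In particular, $U_{h'}$ has entries $P(x_i)I(x_i<h')$ for a polynomial $P$. Any $w$ that reproduces polynomials and is supported on $\{x_i<h'\}$ satisfies $w^\top U_{h'}=P(0)=\|U_{h'}\|^2$. This proves the equalities.

Next, let $h$ vary over an interval on which the window $\{i:x_i<h\}$ is constant. Let $U$ be the uniform weights on this window, with polynomial $P$. Let $Q$ be the monic polynomial of degree $q+1$ that is orthogonal on the window to all lower degrees. Its zeros $r_0,\dots,r_q$ are simple and lie in the convex hull of the $x_i$ in the window.

The polynomial $P-\{P(h)/Q(h)\}Q$ reproduces polynomials on the window and vanishes at $h$. It therefore gives the triangular weights, so that on the window

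$$(V_h-U)_i=-\frac{P(h)}{Q(h)}\,Q(x_i). \tag{9}$$

Gaussian quadrature at the nodes $r_k$ has weights $\omega_k>0$ and is exact up to degree $2q+1$. Apply it to $P(x)\prod_{j\ne k}(x-r_j)$. By the reproducing property,

$$\omega_kP(r_k)Q'(r_k)=(-1)^q\prod_{j\ne k}r_j .$$

The partial fraction expansion of $P/Q$ now gives

$$(-1)^q\frac{P(h)}{Q(h)}=\sum_k\frac{\prod_{j\ne k}r_j}{\omega_kQ'(r_k)^2}\cdot\frac1{h-r_k}.$$

This is positive and decreasing in $h$. By (9), $V_{h'}$ lies on the segment between $V_h$ and $U$ whenever $h\le h'$ share a window. Since $V_h$ is continuous in $h$, iterating over windows proves the last claim.

Finally, write $V_{h'}=aV_h+(1-a)\bar U$, with $a\in[0,1]$ and $\bar U$ an average of the $U_t$, $t\ge h$. For $s,t\ge h$, we have $V_h^\top U_t=\|U_t\|^2\ge U_s^\top U_t$. Hence $(V_h-\bar U)^\top\bar U\ge0$, and

$$(V_h-V_{h'})^\top V_{h'}=(1-a)\big\{(V_h-\bar U)^\top\bar U+a\|V_h-\bar U\|^2\big\}\ge0 .\qquad∎$$

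### B.2 Proof of Theorem 4.2

*Preliminaries.* The function $b$ is convex and nonincreasing. If a minimizer in $b(s)$ had norm less than $s$, then $b$ would be constant from that norm onward, contrary to Assumption 4.1. So $\|w_s\|=s$, and the family is efficient.

For $s\in(\underline\sigma,\overline\sigma]$, let $-e(s)$ be a subgradient of $b$. Then $e$ is nonincreasing, and $w_s$ minimizes $\operatorname{bias}(w)+e(s)\|w\|$ over $\mathbb R^n$. From $b(s)/2\ge b(\lambda s)\ge b(s)-(\lambda-1)se(s)$ we get

$$b(s)\le2\lambda se(s). \tag{10}$$

We also need the standard duality

$$\sup\{Lf:p(f)\le1,\ \|Kf\|\le e(s)\}=b(s)+se(s). \tag{11}$$

Call the left side $\Omega$. The bound $Lf\le p(f)b(s)+s\|Kf\|$ gives one inequality. For the other, use the Hahn–Banach theorem to extend $(f,Kf)\mapsto Lf$ to a linear functional of $(f,y)$ dominated by $\Omega\max\{p(f),\|y\|/e(s)\}$. The extension has the form $Lf-w^\top Kf+w^\top y$. Maximizing over $p(f)\le1$ and $\|y\|\le e(s)$ gives $\operatorname{bias}(w)+e(s)\|w\|\le\Omega$.

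Let $s_j=\underline\sigma c^{2j}$ for $j=1,\dots,N$, where $N$ is the largest integer with $s_N\le\overline\sigma/c^2$. Then $N\sim\log R/(4\log c)$, so $\sqrt{2\log N}=c+o(1)$.

*Part (i).* The upper bound follows from Theorem 3.1(i) and the Darling–Erdős theorem.

For the lower bound, let $s<s'$ and $t>0$. By the triangle inequality, $w_s+t(w_s-w_{s'})$ has bias at most $(1+2t)b(s)$. Optimality of $w_s$ gives, as $t\downarrow0$,

$$0\le2b(s)+e(s)\,w_s^\top(w_s-w_{s'})/s .$$

With (10), this yields $w_s^\top w_{s'}\le5\lambda s^2$. The correlations among the $Z(s_j)$ are thus at most $r=5\lambda/c^2$. By Slepian's inequality, $\max_jZ(s_j)$ stochastically dominates $\sqrt{1-r}\max_{1\le j\le N}\xi_j+\sqrt r\,\xi_0$, where the $\xi_j$ are independent standard normal. This variable is $c+o_P(1)$.

*Part (ii).* Fix $\gamma\in(\kappa,1)$ and put $\delta=\kappa c/\gamma$. Define

$$M_j=\delta/e(s_j),\qquad A_j=M_jb(s_j)+\delta s_j .$$

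The $M_j$ are nondecreasing. By (10), $\delta s_j\le A_j\le3\lambda\delta s_j$, and $M_j\le2\lambda\delta s_j/b(s_j)\le\overline M$ for large $R$. Also $\kappa\rho_{M_j}\le\gamma A_j$. By (11) and rescaling, there is an $f_j$ with

$$p(f_j)\le M_j,\qquad\|Kf_j\|\le\delta,\qquad Lf_j=(1+\gamma)A_j/2 .$$

Given a report, let $\hat\jmath$ be the smallest $j$ for which $\bigcap_{k\ge j}I_{M_k}$ is nonempty, and let $\tilde\theta$ be the midpoint of that intersection. (Put $\tilde\theta=0$ if there is no such $j$.) If the report covers at $f_j$, then $\hat\jmath\le j$, so both $\tilde\theta$ and $Lf_j$ lie in $I_{M_j}$. Consequently

$$\tilde\theta\in E_j:=\big[(1-\gamma)\delta s_j/2,\ 6\lambda\delta s_j\big].$$

The $E_j$ are disjoint for large $R$. Under $f=0$, one of the events $\{\tilde\theta\in E_j\}$ therefore has probability at most $1/N$. By the Neyman–Pearson lemma, its probability under $f_j$ is at most $\Phi(\delta-\Phi^{-1}(1-1/N))$. This tends to zero because $\kappa/\gamma<1$.

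*Part (iii).* Choose $\epsilon\in(0,1)$ with $1+7\epsilon\le\kappa$, and an integer $k$ with $2^{-k}\le\epsilon$. Let $s_M$ attain $\rho_M$, so that $s_M\le\rho_M/c$. Put $s_M^+=\min\{\lambda^ks_M,\overline\sigma\}$. For large $R$ and all $M\le\overline M$,

$$Mb(s_M^+)\le\epsilon\rho_M. \tag{12}$$

If $s_M^+=\lambda^ks_M$, this follows from Assumption 4.1. Otherwise $Mb(\overline\sigma)\le\overline\sigma\le\lambda^k\rho_M/c$.

The function $M\mapsto\rho_M$ is positive, continuous, increasing and concave. If $\epsilon\rho_M\ge\rho_0$, define $M^-$ by $\rho_{M^-}=\epsilon\rho_M$. Concavity gives $M^-\le\epsilon M$. Set

$$J_M=\bigcap_{\underline\sigma\le s\le\overline\sigma}\big[\hat\theta(s)\pm\{M^-b(s)+(c+1)s\}\big].$$

If $\epsilon\rho_M<\rho_0$, let $J_M$ be empty. In both cases $J_M$ has length at most $4\epsilon\rho_M$.

Let $I_M$ be the convex hull of $J_M\cup[\hat\theta(s_M^+)\pm2\epsilon\rho_M]$ if this hull has length at most $\kappa\rho_M$. Otherwise let $I_M=J_M$. The length requirement holds by construction.

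To check coverage, fix $f$ and put $\rho^*=\rho_{p(f)}$ and $s^*=\lambda^k\rho^*/(\epsilon c)$. Consider the event on which

$$\sup_s|Z(s)|\le c+1\qquad\text{and}\qquad\sup_{s\le s^*}|\hat\theta(s)-\theta(s)|\le\epsilon\rho^* .$$

The first condition holds with probability tending to one, by part (i). By Theorem 3.1(i) with $g(t)\propto t^{-1/2}$ and Kolmogorov's maximal inequality, the second fails with probability at most $(s^*/(\epsilon\rho^*))^2=\lambda^{2k}/(\epsilon^4c^2)$. Neither bound depends on $f$.

Work on this event, and take $M\in[p(f),\overline M]$. If $M^-$ is defined and $M^-\ge p(f)$, then $Lf\in J_M\subseteq I_M$.

Otherwise $\rho^*\le\rho_M\le\rho^*/\epsilon$, so $s_M\le s_M^+\le s^*$. By (12), $|\hat\theta(s_M^+)-Lf|\le2\epsilon\rho_M$. Comparing with $\hat\theta(s_M)$, every $y\in J_M$ satisfies

$$|y-Lf|\le M^-b(s_M)+(c+1)s_M+Mb(s_M)+\epsilon\rho_M\le(1+3\epsilon)\rho_M$$

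for large $R$. The hull thus has length at most $(1+7\epsilon)\rho_M$. It therefore equals $I_M$, and it contains $Lf$. ∎

## References

Andrews, D. W. K. (1993). Tests for parameter instability and structural change with unknown change point. *Econometrica* 61.

Armstrong, T. B. (2015). Adaptive testing on a regression function at a point. *Annals of Statistics* 43.

Armstrong, T. B. and M. Kolesár (2018a). A simple adjustment for bandwidth snooping. *Review of Economic Studies* 85.

Armstrong, T. B. and M. Kolesár (2018b). Optimal inference in a class of regression models. *Econometrica* 86.

Berk, R., L. Brown, A. Buja, K. Zhang and L. Zhao (2013). Valid post-selection inference. *Annals of Statistics* 41.

Cao, Y. and Y. Golubev (2006). On oracle inequalities related to smoothing splines. *Mathematical Methods of Statistics* 15.

Cheeger, J., W. Müller and R. Schrader (1984). On the curvature of piecewise flat spaces. *Communications in Mathematical Physics* 92.

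Chernozhukov, V., D. Chetverikov and K. Kato (2014). Anti-concentration and honest, adaptive confidence bands. *Annals of Statistics* 42.

Darling, D. A. and P. Erdős (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Mathematical Journal* 23.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Goldenshluger, A. and A. Nemirovski (1997). On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics* 6.

Groeneboom, P. (1983). The concave majorant of Brownian motion. *Annals of Probability* 11.

Hausman, J. A. (1978). Specification tests in econometrics. *Econometrica* 46.

Imbens, G. and S. Wager (2019). Optimized regression discontinuity designs. *Review of Economics and Statistics* 101.

Kabluchko, Z., V. Vysotsky and D. Zaporozhets (2017). Convex hulls of random walks, hyperplane arrangements, and Weyl chambers. *Geometric and Functional Analysis* 27.

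Kneip, A. (1994). Ordered linear smoothers. *Annals of Statistics* 22.

Kudô, A. (1963). A multivariate analogue of the one-sided test. *Biometrika* 50.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35.

Miller, R. and D. Siegmund (1982). Maximally selected chi square statistics. *Biometrics* 38.

Pitman, J. and G. Uribe Bravo (2012). The convex minorant of a Lévy process. *Annals of Probability* 40.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics* 41.

Robertson, T., F. T. Wright and R. L. Dykstra (1988). *Order Restricted Statistical Inference*. Wiley.

Royen, T. (2015). Some probability inequalities for multivariate gamma and normal distributions. arXiv:1507.00528.

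Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal* 41.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *Journal of the American Statistical Association* 110.
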